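# A necessary and sufficient condition for the existence of the matrix-restricted total least-squares solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The matrix-restricted total least squares (MRTLS) problem fits a system $Ax\approx b$ of $m$ equations in which $b$ is noisy and the error in $A$ has the form $DEC$, with $D$ and $C$ known. Its infimum need not be attained. Beck gave a sufficient condition for attainment when $DD^T$ is a projection and a null space assumption holds. We give a necessary and sufficient condition for arbitrary $A,b,C,D$. Apart from two degenerate cases, it consists of one inequality obtained from a symmetric matrix pencil and at most $m^2+m+1$ further inequalities, each requiring the maximization of a concave function of one variable. We also find a closed-form sufficient condition for non-attainment with the best possible constant, and determine the triples $(A,C,D)$ for which a solution exists for every $b$. For rational data, existence can be decided in polynomial time. The same analysis gives a bisection method for the global optimal value.

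*Keywords:* Structured total least squares; Attainment of the infimum; Tikhonov regularization; Matrix pencil; Nonconvex optimization

## 1. Introduction

Consider a linear system $Ax\approx b$ in which both $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ are inexact. The total least squares (TLS) method [1,2] looks for the smallest correction of the data that makes the system consistent. When the correction of $A$ must have the form $DEC$, for given $D\in\mathbb R^{m\times p}$ and $C\in\mathbb R^{l\times n}$, one arrives at the problem introduced by Beck [3]:

$$
\text{(MRTLS):}\qquad \min_{E,w,x}\{\|E\|^2+\|w\|^2:\ (A+DEC)x=b+w\}. \tag{1.1}
$$

We call the objective value of a feasible triple $(E,w,x)$ its *cost*, and we call the problem *solvable* if the infimum is attained. In the restricted TLS problem [4], the corrections of $A$ and $b$ share one left factor, and a generalized singular value decomposition solves the problem. In (1.1) they do not, and the problem can have nonglobal local minima.

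For ordinary TLS, solvability can be read off from a singular value decomposition [2]. For (1.1), the known result is [3, Theorem 3.1], which assumes that $DD^T$ is a projection. An orthogonal change of coordinates then gives $DD^T=\operatorname{diag}(I,0)$, $A=(F;P)$ and $b=(g;q)$, and (1.1) becomes

$$
\min_x\left\{\frac{\|Fx-g\|^2}{1+\|Cx\|^2}+\|Px-q\|^2\right\}. \tag{1.2}
$$

Let the columns of $N$ be a basis of $\operatorname{Null}(P)$, and let $x_0$ minimize $\|Px-q\|$. The theorem states that (1.2) is solvable if $\operatorname{Null}(C)\cap\operatorname{Null}(P)=\{0\}$ and

$$
\min_{(v;t)\ne0}\frac{\|FNv+t(Fx_0-g)\|^2}{t^2+\|C(Nv+tx_0)\|^2}<\min_{v\neq0}\frac{\|FNv\|^2}{\|CNv\|^2}. \tag{1.3}
$$

The special case $C=I$, $q=0$ is the Tikhonov regularized TLS problem. There, (1.3) is the condition of Beck and Ben-Tal [5], and it is the standing assumption of the global algorithm of Xia, Wang and Yang [6]. The closest recent work is that of Nguyen and Nguyen [7], also on this special case. They characterize solvability when $F$ and $P$ have a common nonzero null vector. In the remaining case they recover (1.3) and give a separate sufficient condition for non-attainment, which leaves a gap between the two.

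In this paper we characterize solvability of (1.1) with no assumption on the data. After a reduction to $C=I$, the main objects are the value $\sigma$ of the problem at infinity and the matrix $H=AA^T-\sigma DD^T$. The cases $\sigma=0$ and $\sigma=\infty$ are elementary. For $0<\sigma<\infty$, we attach a number $\gamma$ to $b$ and two constants $0<\delta_-\le\delta_+$ to $(A,D)$. Theorem 3.1 then says the following.

- The problem is solvable if $\gamma<1/\delta_+$.
- It is not solvable if $\gamma>1/\delta_-$. Whenever some $b$ satisfies this inequality, the constant $1/\delta_-$ cannot be lowered.
- In between, it is solvable if and only if one of at most $m^2+m+1$ explicit inequalities holds.

In the setting of [3], and for $0<\sigma<\infty$, condition (1.3) turns out to be $\gamma<1$, while $\delta_+\le1$. So the first statement already contains the earlier theorem. We also show that deciding existence includes the task of comparing the global optimal value of an MRTLS problem with a given level. Some global test, such as the third one, is therefore unavoidable.

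Several tools are borrowed. Comparing the optimal value with the value at infinity is the idea behind [3,5] and [7, Lemma 2]. The number $\sqrt\sigma$ is a restricted singular value [8]. For $D=I$, the auxiliary problem of Section 2.3 is the bounded errors-in-variables model of Chandrasekaran, Golub, Gu and Sayed [9]. Bisection on a finite level test follows Byers [10], and the use of resultants to locate coalescing roots is standard [11].

Section 2 reduces the problem to a standard form and develops the level test. Section 3 proves the existence theorem and compares it with (1.3). Section 4 gives the computational consequences.

*Notation:* $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. A semicolon stacks blocks vertically. The pseudoinverse and the adjugate of $M$ are $M^\dagger$ and $\operatorname{adj}M$. We write min even when attainment is in question, and the minimum over an empty set is $\infty$. We use the S-lemma [12] in the following form: if $f_0,f_1$ are quadratic functions and $f_1$ takes a negative value, then $\inf\{f_0:f_1\le0\}=\sup_{\mu\ge0}\inf(f_0+\mu f_1)$.

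## 2. The MRTLS problem

We first remove $C$ from the problem. We then study feasible triples with large $x$, and finally those with a prescribed bound on $\|E\|$.

### 2.1. A standard form

Let the columns of $Z$ be an orthonormal basis of the orthogonal complement of $A(\operatorname{Null}(C))$ in $\operatorname{Im}(A)+\operatorname{Im}(D)$. Let $C=U_1\Sigma V_1^T$ be a compact singular value decomposition and put $V=V_1\Sigma^{-1}$, so that $CV$ has orthonormal columns. Define

$$
\hat A=Z^TAV,\qquad \hat D=Z^TD,\qquad \hat b=Z^Tb,
$$

and let $b_0$ be the orthogonal projection of $b$ onto $\operatorname{Im}(A)+\operatorname{Im}(D)$.

**Lemma 2.1.** *The matrix $(\hat A,\hat D)$ has full row rank. Problem (1.1) is solvable if and only if the MRTLS problem with data $\hat A,\hat b,\hat D$ and $C=I$ is solvable, and its optimal value exceeds that of the latter by $\|b-b_0\|^2$. Moreover, $\hat A\hat x+\hat Du=\hat b$ holds if and only if $Ax+Du=b_0$ for some $x$ with $Cx=CV\hat x$.*

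**Proof.** Every $x$ is uniquely of the form $V\hat x+z$ with $z\in\operatorname{Null}(C)$, and $Z^TAz=0$. Hence $\operatorname{Im}(\hat A,\hat D)=Z^T(\operatorname{Im}(A)+\operatorname{Im}(D))$, which is the whole space.

Fix $\hat x$ and $u$. Split $Ax+Du-b$ along the mutually orthogonal spaces $A(\operatorname{Null}(C))$, $\operatorname{Im}(Z)$ and $(\operatorname{Im}(A)+\operatorname{Im}(D))^\perp$. A suitable $z$ annihilates the first component, and the other two do not depend on $z$. Therefore

$$
\min_z\|Ax+Du-b\|^2=\|\hat A\hat x+\hat Du-\hat b\|^2+\|b-b_0\|^2 .
$$

This gives the last assertion. For the remaining ones, take $u=ECx=\hat E\hat x$ with $\hat E=ECV$. We have $\|\hat E\|\le\|E\|$, and every $\hat E$ is obtained, with equality, from $E=\hat E(CV)^T$. □

If $Z$ or $V$ has no columns, the reduced problem is trivially solvable, and we set this case aside. We say that a problem is in *standard form* if $C=I$ and $(A,D)$ has full row rank. **Unless we refer to the original data, we assume standard form and drop the hats.** The reduction does not increase $m$ or $n$. We denote the optimal value by $f^*$.

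For $x\ne0$, the smallest matrix $E$ with $Ex=u$ is $ux^T/\|x\|^2$. Thus every pair $(x,u)$ with $x\neq 0$ yields a feasible triple of cost

$$
c(x,u)=\frac{\|u\|^2}{\|x\|^2}+\|Ax+Du-b\|^2. \tag{2.1}
$$

### 2.2. The value at infinity

Define

$$
\sigma=\min\{\|u\|^2:\ Ax+Du=0,\ \|x\|=1\}\in[0,\infty]. \tag{2.2}
$$

The minimum is attained when it is finite. The matrix $A+DE$ has full column rank whenever $\|E\|^2<\sigma$, and $\sigma>0$ if and only if $A$ has full column rank. By Lemma 2.1 with $b=0$, the same number is obtained from the original data if $\|x\|=1$ is replaced by $\|Cx\|=1$.

**Lemma 2.2.** *We have $f^*\le\sigma$. The problem is solvable if and only if some feasible triple has cost at most $\sigma$.*

**Proof.** If $\sigma<\infty$, let $(v,r)$ solve (2.2) and let $Ax'+Du'=b$. Then $c(x'+tv,u'+tr)\to\sigma$ as $t\to\infty$. This proves $f^*\le\sigma$, and hence the necessity of the condition.

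Conversely, if $f^*=\sigma$, a triple of cost at most $\sigma$ is optimal. If $f^*<\sigma$, take a minimizing sequence along which $(E_j,w_j)\to(E,w)$. Since $\|E\|^2<\sigma$, the matrix $A+DE$ has full column rank. So $x_j=(A+DE_j)^\dagger(b+w_j)$ converges, and the limiting triple is optimal. □

Consider the pencil $H(s)=AA^T-sDD^T$. When $0<\sigma<\infty$ we write

$$
H=H(\sigma),\qquad Q(x,u)=\|u\|^2-\sigma\|x\|^2,\qquad
\gamma=\gamma(b)=\begin{cases}-b^TH^\dagger b,& b\in\operatorname{Im}(H),\\ -\infty,&\text{otherwise}.\end{cases}
$$

By (2.2), $Q$ is nonnegative on the null space of $(A,D)$. Expanding the squares shows that, for all $z,x',u'$,

$$
Q(A^Tz+x',\,-\sigma D^Tz+u')=-\sigma z^THz-2\sigma z^T(Ax'+Du')+Q(x',u'). \tag{2.3}
$$

**Lemma 2.3.** *Let $\sigma>0$. For $0<s<\sigma$, the matrix $H(s)$ has $n$ positive and $m-n$ negative eigenvalues. If $\sigma<\infty$, then $H$ is singular, it has exactly $m-n$ negative eigenvalues, and*

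$$
\inf\{Q(x,u):\ Ax+Du=b\}=\sigma\gamma. \tag{2.4}
$$

**Proof.** Suppose that $H(s)y=0$ with $0<s<\sigma$. Then $x=A^Ty$ and $u=-sD^Ty$ satisfy $Ax+Du=0$ and $\|u\|^2=s\|x\|^2$. By (2.2), $x=0$ and $u=0$, so $y=0$ by the full row rank assumption. The inertia of $H(s)$ is therefore constant on $(0,\sigma)$. Since $H(s)\preceq AA^T$ and $\operatorname{rank}A=n$, there are exactly $n$ positive eigenvalues for small $s$.

Let $\sigma<\infty$. The matrix $H$ has at least $m-n$ negative eigenvalues because $H\preceq H(s)$, and at most $m-n$ by continuity. A solution $(v,r)$ of (2.2) minimizes $Q$ on the null space of $(A,D)$. Its gradient is orthogonal to this space, so $v=A^Ty$ and $r=-\sigma D^Ty$ for some $y\ne0$. Hence $Hy=Av+Dr=0$.

If $b=Hz$, the solutions of $Ax+Du=b$ are the arguments on the left of (2.3) with $Ax'+Du'=0$. The infimum is then $-\sigma z^THz=\sigma\gamma$. If $b\notin\operatorname{Im}(H)$, choose $y\in\operatorname{Null}(H)$ with $y^Tb>0$ and a solution of $Ax'+Du'=b$. Taking $z=ty$ in (2.3) and letting $t\to\infty$ gives $-\infty$. □

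In particular, when $\sigma>0$, it is the least positive root of $\det H(s)$, and it is $\infty$ if there is no such root.

### 2.3. A finite level test

Let $\sigma>0$. For $0\le s<\sigma$, define

$$
\varphi(s)=\min_{E,x}\{\|(A+DE)x-b\|^2:\|E\|^2\le s\}
=\min_{x,u}\{\|Ax+Du-b\|^2:\|u\|^2\le s\|x\|^2\}. \tag{2.5}
$$

The minimum is attained, because the closed cone $\|u\|^2\le s\|x\|^2$ meets the null space of $(A,D)$ only at the origin. The second problem in (2.5) is a generalized trust region subproblem [13]. Let $h(s)$ be the $n$th largest eigenvalue of $H(s)$, which is its least positive eigenvalue, and put

$$
\psi(s,\tau)=\tau\,b^T(\tau I-H(s))^{-1}b,\qquad 0<\tau<h(s).
$$

**Lemma 2.4.** *For $0\le s<\sigma$, the function $\psi(s,\cdot)$ is concave on $(0,h(s))$, and*

$$
\varphi(s)=\sup_{0<\tau<h(s)}\psi(s,\tau). \tag{2.6}
$$

*The function $\varphi$ is lower semicontinuous on $[0,\sigma)$.*

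**Proof.** In an orthonormal eigenbasis of $H(s)$ we have $\psi=\sum_i b_i^2\,\tau/(\tau-h_i)$. Each eigenvalue satisfies $h_i\le0$ or $h_i>\tau$, so each term is concave. For $s=0$, the terms with $h_i>0$ are nonpositive and vanish as $\tau\to0$. The supremum is then the squared distance from $b$ to $\operatorname{Im}(A)$, which is $\varphi(0)$.

Let $s>0$. By the S-lemma, $\varphi(s)$ is the supremum over $\tau\ge0$ of the concave function

$$
\tau\mapsto\inf_{x,u}\{\|Ax+Du-b\|^2+(\tau/s)\|u\|^2-\tau\|x\|^2\}.
$$

For $\tau>0$, put $W=I+(s/\tau)DD^T$. Minimizing over $u$ leaves

$$
(Ax-b)^TW^{-1}(Ax-b)-\tau\|x\|^2 .
$$

The eigenvalues of $A^TW^{-1}A$ are the $n$ largest eigenvalues of $W^{-1/2}AA^TW^{-1/2}$. Also, $W^{-1/2}AA^TW^{-1/2}-\tau I$ is congruent to $AA^T-\tau W=H(s)-\tau I$. Hence $A^TW^{-1}A-\tau I$ is positive definite for $\tau<h(s)$ and has a negative eigenvalue for $\tau>h(s)$.

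In the second case the infimum is $-\infty$. In the first case the Woodbury identity gives the value $b^T(W-AA^T/\tau)^{-1}b=\psi(s,\tau)$. By concavity, the endpoints $0$ and $h(s)$ do not affect the supremum. This proves (2.6). Lower semicontinuity follows from (2.6) and the continuity of $h$ and $\psi$. □

Fix a finite level $\nu$ with $0<\nu\le\sigma$. Define the polynomial

$$
\chi_\nu(s,\tau)=(\nu-s)\det(H(s)-\tau I)+\tau\,b^T\operatorname{adj}(H(s)-\tau I)\,b .
$$

For $0\le s<\sigma$ and $0<\tau<h(s)$,

$$
\chi_\nu(s,\tau)=\det(H(s)-\tau I)\,\bigl(\nu-s-\psi(s,\tau)\bigr). \tag{2.7}
$$

The total degree of $\chi_\nu$ is at most $m+1$. The coefficient of $\tau^m$ is $(-1)^m(\nu-s-\|b\|^2)$, so $\chi_\nu$ does depend on $\tau$. Let

$$
\tilde\chi_\nu=\chi_\nu/\gcd(\chi_\nu,\partial_\tau\chi_\nu),\qquad
R_\nu(s)=\operatorname{Res}_\tau(\tilde\chi_\nu,\partial_\tau\tilde\chi_\nu),
$$

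where the gcd is taken in $\mathbb R[s,\tau]$. Thus $\tilde\chi_\nu$ is the product of the distinct irreducible factors of $\chi_\nu$ that involve $\tau$. Its resultant $R_\nu$ is a nonzero polynomial, of degree at most $(m+1)m$. Consequently, the *test set*

$$
S_\nu=\{0\}\cup\{s\in(0,\nu):R_\nu(s)=0\}
$$

has at most $m^2+m+1$ elements.

**Lemma 2.5.** *For finite $\nu$ with $0<\nu\le\sigma$, the following are equivalent.*

(a) *Some feasible triple has $\|E\|^2<\nu$ and cost at most $\nu$.*

(b) *$\varphi(s)\le\nu-s$ for some $s\in[0,\nu)$.*

(c) *$\varphi(s)\le\nu-s$ for some $s\in S_\nu$.*

**Proof.** To obtain (b) from (a), take $s=\|E\|^2$. To obtain (a) from (b), take a minimizer in (2.5). Clearly (c) implies (b).

Assume (b). By lower semicontinuity, there is a least $s_0\in[0,\nu)$ with $\varphi(s_0)\le\nu-s_0$. We must show that $R_\nu(s_0)=0$ if $s_0>0$. By Lemma 2.3,

$$
\chi_\nu(s,0)=(\nu-s)\det H(s)\neq0\qquad(0<s<\nu). \tag{2.8}
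$$

For $0<s<s_0$, Lemma 2.4 shows that

$$
\{\tau\in(0,h(s)):\psi(s,\tau)>\nu-s\}
$$

is a nonempty open interval $(\alpha(s),\beta(s))$. We have $\alpha(s)>0$, because $H(s)$ is nonsingular and hence $\psi(s,\tau)\to0$ as $\tau\to0$.

Both endpoints are roots of $\chi_\nu(s,\cdot)$. Indeed, at an endpoint smaller than $h(s)$ the second factor in (2.7) vanishes. If $\beta(s)=h(s)$, then as $\tau\uparrow h(s)$ the first factor tends to zero, while $\psi$ stays between $\nu-s$ and $\varphi(s)$. By (2.8), no factor of $\chi_\nu$ that depends only on $s$ vanishes in $(0,\nu)$. So both endpoints are also roots of $\tilde\chi_\nu(s,\cdot)$.

Choose $s_j\uparrow s_0$ such that $\alpha(s_j)\to\alpha$ and $\beta(s_j)\to\beta$. Then $0\le\alpha\le\beta\le h(s_0)$. If $\alpha<\beta$, every $\tau\in(\alpha,\beta)$ satisfies

$$
\nu-s_0\le\psi(s_0,\tau)\le\varphi(s_0)\le\nu-s_0 .
$$

Then $\chi_\nu(s_0,\cdot)$ vanishes on an interval, hence identically, contradicting (2.8). Therefore $\alpha=\beta$.

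By Rolle's theorem, $\partial_\tau\tilde\chi_\nu(s_j,\cdot)$ has a root between $\alpha(s_j)$ and $\beta(s_j)$. In the limit, $\tilde\chi_\nu(s_0,\alpha)=\partial_\tau\tilde\chi_\nu(s_0,\alpha)=0$, and so $R_\nu(s_0)=0$. □

## 3. Existence of the MRTLS solution for general $D$ and $C$

For $0<\sigma<\infty$, define

$$
\delta_+=\min\{\|D^Ty\|^2:\|y\|=1,\ Hy=0\},\qquad
\delta_-=\min\{\|D^Ty\|^2:\|y\|=1,\ y^THy\le0\}. \tag{3.1}
$$

By Lemma 2.1, the following theorem covers every instance of (1.1).

**Theorem 3.1.** *Consider an MRTLS problem in standard form.*

(i) *If $\sigma=\infty$, the problem is solvable. If $\sigma=0$, it is solvable if and only if $b\in\operatorname{Im}(A)$.*

(ii) *If $0<\sigma<\infty$, the problem is solvable if and only if*

$$
\gamma<1/\delta_+\qquad\text{or}\qquad \varphi(s)\le\sigma-s\ \text{ for some } s\in S_\sigma. \tag{3.2}
$$

(iii) *If $0<\sigma<\infty$ and $\gamma>1/\delta_-$, the problem is not solvable. If $0<\sigma<\infty$ and $m>n$, this bound is exact:*

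$$
\sup\{\gamma(b):\text{the problem with data }A,D,b\text{ is solvable}\}=1/\delta_-. \tag{3.3}
$$

**Remark 3.1.** Both minima in (3.1) are over nonempty compact sets, since $H$ is singular. If $y^THy\le0$ and $D^Ty=0$, then $A^Ty=0$ and hence $y=0$. Thus $0<\delta_-\le\delta_+$, even when $DD^T$ is singular.

The number $\delta_+$ is the least eigenvalue of the compression of $DD^T$ to $\operatorname{Null}(H)$. If $m>n$, then $H$ has a negative eigenvalue, and the S-lemma gives

$$
\delta_-=\sup_{\mu\ge0}\lambda_{\min}(DD^T+\mu H).
$$

If $m=n$, then $H\succeq0$, so $\gamma\le0$ for every $b$.

**Proof of Theorem 3.1.** Part (i) follows from Lemma 2.2, since a triple of cost zero exists exactly when $b\in\operatorname{Im}(A)$. Assume from now on that $0<\sigma<\infty$. We begin with two observations.

*Claim 1. If $\gamma>0$, no feasible triple has $w=0$ and $\|E\|^2\le\sigma$.*

Indeed, for such a triple $u=Ex$ would satisfy $Ax+Du=b$ and $Q(x,u)\le0$, contradicting (2.4).

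*Claim 2. Let $\|y\|=1$, $y^THy=0$, $\delta=\|D^Ty\|^2$ and $\gamma_0<1/\delta$. Suppose that the vectors $z_t$ satisfy $z_t^THz_t=-\gamma_0$, and that $z_t/t\to y$ as $t\to\infty$. Then the problem with right-hand side $Hz_t$ is solvable for all large $t$.*

To prove this, choose $(x',u')$ with $Ax'+Du'=y$, and put

$$
\eta=\frac1{\delta t},\qquad x_t=A^Tz_t+\eta x',\qquad u_t=-\sigma D^Tz_t+\eta u'.
$$

Then $Ax_t+Du_t-Hz_t=\eta y$ and $\|x_t\|^2/t^2\to\|A^Ty\|^2=\sigma\delta$. By (2.3),

$$
Q(x_t,u_t)=\sigma\gamma_0-2\sigma\eta\,z_t^Ty+\eta^2Q(x',u')\longrightarrow\sigma\gamma_0-2\sigma/\delta .
$$

The cost (2.1), for the right-hand side $Hz_t$, therefore satisfies

$$
t^2\bigl(c(x_t,u_t)-\sigma\bigr)=\frac{t^2Q(x_t,u_t)}{\|x_t\|^2}+\frac1{\delta^2}\longrightarrow\frac{\delta\gamma_0-1}{\delta^2}<0 .
$$

Lemma 2.2 now proves the claim.

*Proof of (ii).* If $\gamma=-\infty$, then (2.4) gives a pair with $Ax+Du=b$ and $Q(x,u)<0$. It has $x\neq0$ and cost less than $\sigma$, so the problem is solvable. If $-\infty<\gamma<1/\delta_+$, apply Claim 2 with $y$ attaining $\delta_+$ and $z_t=H^\dagger b+ty$. Here $Hz_t=b$ for all $t$, so the problem is again solvable. If the second alternative in (3.2) holds, it is solvable by Lemmas 2.5 and 2.2.

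Conversely, suppose that (3.2) fails, so that in particular $\gamma>0$. By Lemma 2.5, a triple of cost at most $\sigma$ must have $\|E\|^2=\sigma$, and hence $w=0$. Claim 1 excludes this. By Lemma 2.2, the problem is not solvable.

*Proof of the first statement in (iii).* Choose $\theta$ with $1/\gamma<\theta<\delta_-$, and write $b=Hz$. Since $b^Tz=z^THz=-\gamma<0$, we have $\mathbb R^m=\operatorname{span}(z)\oplus b^\perp$, and the two summands are orthogonal for the form $H$. By Lemma 2.3, the restriction of this form to $b^\perp$ has $m-n-1$ negative squares. It is therefore nonnegative on a subspace $Y_0\subseteq b^\perp$ of dimension $n$.

Let $Y=\operatorname{span}(z)\oplus Y_0$. For $y=tz+y_0\in Y$,

$$
y^THy+\theta(b^Ty)^2=t^2\gamma(\theta\gamma-1)+y_0^THy_0\ge0. \tag{3.4}
$$

Suppose that a feasible triple has cost at most $\sigma$. Since $\dim Y=n+1$, some unit vector $y\in Y$ satisfies $y^T(A+DE)=0$. Then $b^Ty=-w^Ty$ and $\|A^Ty\|\le\|E\|\,\|D^Ty\|$. Consequently,

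$$
y^THy\le(\|E\|^2-\sigma)\|D^Ty\|^2\le-\|w\|^2\|D^Ty\|^2 .
$$

In particular $y^THy\le0$, so $\|D^Ty\|^2\ge\delta_-$. Substituting into (3.4) gives $0\le(\theta-\delta_-)\|w\|^2$. Thus $w=0$, contradicting Claim 1. By Lemma 2.2, the problem is not solvable.

*Proof of (3.3).* We have just shown that the supremum is at most $1/\delta_-$. Let $y$ attain $\delta_-$ in (3.1).

Suppose first that $y^THy=0$, and fix $\gamma_0\in(0,1/\delta_-)$. If $Hy=0$, take $z_t=z+ty$, where $z^THz=-\gamma_0$; such a $z$ exists because $m>n$. If $Hy\ne0$, take $z_t=ty+\xi_tHy$, where

$$
2t\xi_t\|Hy\|^2+\xi_t^2\,y^TH^3y=-\gamma_0 .
$$

For large $t$ this equation has a root $\xi_t$ tending to zero. In both cases Claim 2 gives a solvable problem with $\gamma(Hz_t)=\gamma_0$. Now let $\gamma_0\uparrow1/\delta_-$.

Suppose next that $y^THy<0$. Then $y$ is a local minimizer of the Rayleigh quotient of $DD^T$, so $DD^Ty=\delta_-y$. Put

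$$
\varepsilon=-\frac{y^THy}{\delta_-}\in(0,\sigma],\qquad s=\sigma-\varepsilon,\qquad t=\frac1{\delta_-\sqrt\varepsilon},\qquad b=tHy .
$$

Then $\gamma(b)=t^2\varepsilon\delta_-=1/\delta_-$ and $\|A^Ty\|^2=s\delta_-$. The pair $x=tA^Ty$, $u=-tsD^Ty$ satisfies $\|u\|^2=s\|x\|^2$ and

$$
Ax+Du=tH(s)y=b+\sqrt\varepsilon\,y .
$$

Hence $\varphi(s)\le\sigma-s$, and the problem is solvable by Lemmas 2.5 and 2.2. □

**Remark 3.2.** The proof also shows that, for $0<\sigma<\infty$, the problem is not solvable if and only if $\gamma>0$ and $\varphi(s)>\sigma-s$ for all $s\in[0,\sigma)$. All such right-hand sides lie in the proper subspace $\operatorname{Im}(H)$. If $m>n$, part (iii) shows that they include a nonempty relatively open subset of it.

**Corollary 3.1.** *For arbitrary original data $A,C,D$, problem (1.1) is solvable for every $b$ if and only if*

$$
\operatorname{Im}(D)\subseteq\operatorname{Im}(A)\qquad\text{or}\qquad \{x:Ax\in\operatorname{Im}(D)\}\subseteq\operatorname{Null}(C).
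$$

**Proof.** The first condition says that $\hat A$ has full row rank, so the reduced system is always consistent. The second says that $\sigma=\infty$. Thus each is sufficient.

Suppose that neither holds. If $\sigma=0$, any $\hat b\notin\operatorname{Im}(\hat A)$ gives an unsolvable problem. If $\sigma>0$, then $\hat A$ has more rows than columns, so $H$ has a negative eigenvalue. A large multiple of a corresponding eigenvector has $\gamma>1/\delta_-$. □

The next result identifies the position of (1.3) within Theorem 3.1. In its setting, the right-hand side of (1.3) equals $\sigma$, as the proof shows. So (1.3) fails when $\sigma=0$, and part (i) applies when $\sigma=\infty$.

**Corollary 3.2.** *Suppose that the original matrix $DD^T$ is a projection, that $\operatorname{Null}(C)\cap\operatorname{Null}(P)=\{0\}$, and that $0<\sigma<\infty$. Then (1.3) is equivalent to $\gamma<1$, and $\delta_+\le1$. Moreover:*

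(a) *If $\hat D\hat D^T=I$, the problem is not solvable for any $b$ with $\gamma>1$.*

(b) *If $\hat D\hat D^T\ne I$ and $\hat A$ has more rows than columns, the problem is solvable for some $b$ with $\gamma>1$.*

**Proof.** In the coordinates of (1.2), $b_0=(g;Px_0)$. The equation $Ax+Du=b_0$ has a solution $u$ if and only if $x\in x_0+\operatorname{Null}(P)$, and the smallest such $u$ has norm $\|Fx-g\|$. Applied with $b=0$, this shows that the right-hand side of (1.3) is $\sigma$.

A quotient on the left of (1.3) can be smaller than $\sigma$ only if $t\neq0$. Hence (1.3) holds if and only if some $x\in x_0+\operatorname{Null}(P)$ satisfies

$$
\|Fx-g\|^2-\sigma\|Cx\|^2<\sigma .
$$

By Lemma 2.1 and (2.4), this means $\sigma\gamma<\sigma$.

Since $\hat D\hat D^T=Z^TDD^TZ\preceq I$, we have $\delta_+\le1$. In case (a), $\delta_-=1$ and Theorem 3.1(iii) applies. In case (b), the nonempty open set $\{y:y^THy<0\}$ is not contained in the proper subspace $\operatorname{Null}(I-\hat D\hat D^T)$. Thus $\delta_-<1$, and (3.3) gives the assertion. □

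So, within this setting and for an overdetermined reduced system, (1.3) is necessary up to its boundary exactly when the reduced problem is an ordinary TLS problem.

**Example.** Let $0<\lambda<1$ and $g>0$, and consider the Tikhonov regularized TLS problem

$$
\min_{x\in\mathbb R^2}\left\{\frac{x_1^2+g^2}{1+\|x\|^2}+\lambda^2x_2^2\right\}.
$$

It is in standard form, with

$$
A=\begin{pmatrix}1&0\\0&0\\0&\lambda\end{pmatrix},\qquad D=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix},\qquad b=\begin{pmatrix}0\\g\\0\end{pmatrix}.
$$

Here $\sigma=1$, $H(s)=\operatorname{diag}(1-s,-s,\lambda^2)$, $\gamma=g^2$, $\delta_+=1$ and $\delta_-=\lambda^2/(1+\lambda^2)$. Formula (2.6) gives

$$
\varphi(s)=\frac{g^2h(s)}{h(s)+s},\qquad h(s)=\min\{1-s,\lambda^2\}.
$$

For $s\ge1-\lambda^2$, the inequality $\varphi(s)\le1-s$ reads $g\le1$. For $s\le1-\lambda^2$, it reads $g^2\lambda^2\le(1-s)(\lambda^2+s)$, and the right-hand side is largest at $s=(1-\lambda^2)/2$. The problem is therefore solvable if and only if

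$$
g\le\frac{1+\lambda^2}{2\lambda}.
$$

Condition (1.3) covers only $g<1$, so it misses the true threshold by an arbitrarily large factor as $\lambda\to0$. The threshold for $\gamma$ lies strictly between $1/\delta_+$ and $1/\delta_-$. Thus neither closed-form test is exact in general.

The last result of this section explains why (3.2) contains a global test.

**Proposition 3.1.** *Let $A,b,D$ be in standard form, with optimal value $f^*$. Let $0<\nu<\sigma$, and let $\theta>0$ satisfy $DD^T\preceq\theta I$. Then the MRTLS problem with data*

$$
A'=\operatorname{diag}(\sqrt{\nu\theta},A),\qquad D'=\operatorname{diag}(\sqrt\theta,D),\qquad b'=(0;b),\qquad C'=I
$$

*is solvable if and only if $f^*\le\nu$.*

**Proof.** The new problem is in standard form, and its value at infinity is $\min\{\nu,\sigma\}=\nu$. By [3, Lemma 2.1], the least cost in the first problem for a given $x$ is

$$
f(x)=(Ax-b)^T(I+\|x\|^2DD^T)^{-1}(Ax-b).
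$$

Let $f'(\xi,x)$ be the corresponding function for the new problem, and put

$$
\kappa=\frac{1+\theta\|x\|^2}{1+\theta(\xi^2+\|x\|^2)}\in(0,1].
$$

Since $DD^T\preceq\theta I$,

$$
\bigl(I+(\xi^2+\|x\|^2)DD^T\bigr)^{-1}\succeq\kappa\,\bigl(I+\|x\|^2DD^T\bigr)^{-1}.
$$

Hence $f'(\xi,x)\ge(1-\kappa)\nu+\kappa f(x)$, with equality at $\xi=0$. So $f'$ takes a value at most $\nu$ if and only if $f$ does. By Lemma 2.2, the former means that the new problem is solvable. The latter means that $f^*\le\nu$, because $f^*$ is attained whenever $f^*<\sigma$. □

## 4. Solving the MRTLS problem globally

The method of [3] applies a local one-dimensional solver to a function of $\|Cx\|^2$ that may have several local minima. For Tikhonov regularized TLS, a global branch-and-bound method is given in [6], under (1.3). Lemma 2.5 leads to a global method for all MRTLS problems, which requires neither unimodality nor attainment. If $\sigma=0$, then $f^*=0$ by Lemma 2.2, so we assume $\sigma>0$.

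**Algorithm LEVEL**

**Input:** $A,b,D$ in standard form with $\sigma>0$, and a tolerance $\varepsilon>0$.

**Output:** An interval $[L,U]$ containing $f^*$, with $U-L\le\varepsilon$.

**Step 1:** Set $L=0$ and $U=\min\{\sigma,\varphi(0)\}$.

**Step 2:** While $U-L>\varepsilon$, do the following.

- Set $\nu=(L+U)/2$ and compute $S_\nu$.
- If $\varphi(s)\le\nu-s$ for some $s\in S_\nu$, set $U=\nu$ and store the triple given by a minimizer of (2.5). Otherwise set $L=\nu$.

**Theorem 4.1.** *Let $\sigma>0$ and $0<\varepsilon<\|b\|^2$. In exact arithmetic, Algorithm LEVEL keeps $f^*\in[L,U]$ and stops after at most $\lceil\log_2(\|b\|^2/\varepsilon)\rceil$ iterations. Each iteration finds the roots of one polynomial of degree at most $m^2+m$ and evaluates $\varphi$ at most $m^2+m+1$ times.*

**Proof.** Initially $0\le f^*\le U\le\|b\|^2$, by Lemma 2.2 and the choice $E=0$. If the test in Step 2 succeeds, the stored triple has cost at most $\nu$. If it fails, Lemma 2.5 shows that no triple has cost less than $\nu$. Each iteration halves the interval. □

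We make no claim about the floating-point stability of this procedure. The existence question, however, can be answered exactly. Polynomial-time methods for general problems built from a fixed number of quadratic forms go back to work such as [14]. Here a direct argument is available.

**Corollary 4.1.** *For rational $A,b,C,D$, solvability of (1.1) can be decided in time polynomial in the bit length of the data.*

**Proof.** The trivial cases of Section 2.1 and the cases in Theorem 3.1(i) are decided by rank computations on the original data. Indeed, $\sigma=0$ means $\operatorname{Null}(A)\not\subseteq\operatorname{Null}(C)$, the condition $\hat b\in\operatorname{Im}(\hat A)$ means $b_0\in\operatorname{Im}(A)$, and $\sigma=\infty$ is the second condition of Corollary 3.1.

Let $0<\sigma<\infty$. Compute a rational basis $Z_0$ of $\operatorname{Im}(Z)$, and take $Z=Z_0(Z_0^TZ_0)^{-1/2}$. Since $VV^T=(C^TC)^\dagger$, the matrix $H(s)-\tau I$ of the standard form is congruent to

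$$
M(s,\tau)=Z_0^T\bigl(A(C^TC)^\dagger A^T-sDD^T-\tau I\bigr)Z_0 .
$$

The polynomials $d=\det M$ and $e=b^TZ_0\operatorname{adj}(M)Z_0^Tb$ have rational coefficients and can be computed in polynomial time by interpolation. They describe all the quantities needed:

- $\sigma$ is the least positive root of $d(\cdot,0)$;
- $h(s)$ is the least positive root of $d(s,\cdot)$;
- $\psi=-\tau e/d$;
- $\gamma>0$ if and only if $\lim_{\tau\downarrow0}e(\sigma,\tau)/d(\sigma,\tau)$ is finite and negative.

By Remark 3.2 and (2.6), non-solvability is thus expressed by a first-order sentence over the reals. The sentence has a fixed number of variables and of polynomials, and their degrees and coefficient lengths are polynomially bounded. Such sentences are decidable in polynomial time [15, Theorem 1.1]. □
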